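\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\idm}{\mathrm{I}}
\newcommand{\des}{\mathrm{D}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\Select}{\mathrm{Select}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Hierarchical Kernel Selection in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of a hierarchy of $s$ relevant kernels among the $2^p$ kernels that describe the interactions of $p$ dependent variables. We show that once each relevant component of the regression function is slightly perturbed in one direction, the hierarchy can be recovered exactly from $\mathrm{poly}(s)\log p$ observations in time $\mathrm{poly}(s)\,p\log p$. The order of the interactions is unbounded and the kernels may be infinite-dimensional. There is no independence, mixing or irrepresentable condition: it suffices that each relevant variable keep a fixed amount of randomness given all the others. Without the perturbation, correlational methods need time $p^{\Omega(\log s)}$. The algorithm is a beam search that doubles the interaction order at each round, and adds noise to its scores so that early choices cannot cancel deeper interactions. We also obtain a quasi-polynomial algorithm for correlated kernels on any graded directed acyclic graph, whatever its depth.
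\end{abstract}

\section{Introduction}

A non-linear function of $p$ variables has $2^p$ potential interactions. Sparsity makes their selection statistically feasible, but does not say how to find the relevant ones without listing them all. The classical remedy is hierarchy: an interaction is present only if its sub-interactions are, so that one can hope to reach it from below.

Hierarchical kernel learning \citep{bach} gave this idea a general form. Kernels are indexed by a directed acyclic graph (DAG), and the aim is to recover the \emph{hull} of the relevant kernels, at a cost polynomial in its size $s$, from a number of observations logarithmic in $p$. \citet{bach} proved one result for each half of this aim. A convex estimator recovers the hull under a low-correlation condition of irrepresentable type. An active set algorithm for this estimator has a cost polynomial in the number of kernels that it activates. However, that number is not bounded in terms of $s$, and the algorithm may exhaust its budget without a certificate. Whether a single method can achieve both halves was thus left open.

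In the worst case there is a serious obstruction, because a sparse parity can be disguised as a hierarchical model whose coefficients are all large (Section~\ref{sec:necessary}). The disguise relies on exact cancellations between coefficients. This suggests a smoothed analysis \citep{st}, in which an adversary chooses the input distribution and the regression function, and each relevant component then receives a small Gaussian perturbation.

In this paper, we show that both halves can then be achieved together (Theorem~\ref{thm:subsets}). On the DAG of subsets, the hull is recovered exactly from $M\log p$ observations in time $Mp\log p$. Here $M$ is polynomial in $s$, in the inverse size of the perturbation, and in an identifiability constant on which every method must depend. The degree of the polynomial is universal; in particular it does not grow with the order of the interactions. For general graded DAGs, where the depth may be as large as $s$, we obtain quasi-polynomial time (Theorem~\ref{thm:dag}).

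The difficulty is adaptivity. With correlated kernels, exponentially many irrelevant vertices may be correlated with the response, and must be eliminated by regressing candidates on each other. For a \emph{fixed} list of candidates, a perturbed coefficient is unlikely to vanish in this regression. But the list is built from the response, and thus from the very coefficients that remain to be detected. We limit this dependence by adding noise to the scores. Each round must then be more precise than the previous one, and the losses multiply. Two devices keep their product polynomial: we double the order at each round, and we use the many ways in which a set splits into two halves. The loss at order $m$ is then of the form $s^{O(1/m)}e^{O(m)}$, up to a logarithm, and both exponents form geometric series.

Earlier efficient methods restrict either the distribution or the order. \citet{abbe} learn hierarchical polynomials of any degree in polynomial time under the uniform distribution on the hypercube, and \citet{kst} grow polynomials greedily under randomly perturbed product distributions. Perturbations of the distribution are also used for functions of few variables by \citet{cmm} and, for Markov random fields with sparse dependency graphs, by \citet{ck}. Perturbed \emph{coefficients} were considered by \citet{kocaoglu}, who need no hierarchy, but assume uniform inputs and small noise and spend time exponential in $s$. For correlated designs, the guarantees of \citet{hao} and \citet{shah} concern pairwise interactions, under eigenvalue or entry conditions. Our use of noise comes from adaptive data analysis \citep{dwork}; other borrowed ideas are credited where they appear.

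The model is presented in Section~\ref{sec:model}, the algorithms in Section~\ref{sec:algo} and the guarantees in Section~\ref{sec:theory}. Proofs are in the appendices.

\paragraph{Notation.}
Euclidean and reproducing kernel Hilbert space (RKHS) norms are written $\|\cdot\|$. We write $P$ for the law of the input $X$, and $\|\cdot\|_P$ and $\dist_P$ for the norm and the distance in $L^2(P)$. Subvectors and submatrices are written $b_B$ and $G_{BB}$. Constants in $O(\cdot)$ are universal. We count as one operation an arithmetic operation, a Gaussian or uniform draw, the evaluation of a kernel or of a probe (defined below), and an elementary query to the DAG (next child, or ancestor test).

\section{Hierarchies of Kernels with Perturbed Predictors}
\label{sec:model}

\subsection{Kernels Indexed by a Graph}

Let $V$ be a DAG with a single source. We assume that it is \emph{graded}: all paths from the source to a vertex have the same length, called its depth. Trees, directed grids, pyramids and substring graphs are graded. We write $\des(w)$ for the set of descendants of $w$, including $w$. A \emph{hull} is a set of vertices that contains the ancestors of its elements.

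Each vertex $v$ carries a positive definite kernel $k_v$ with RKHS $\F_v$, and a known function $\varphi_v\in\F_v$, which we call its \emph{probe}.

For non-linear variable selection, $V$ is the \emph{DAG of subsets} of $\{1,\dots,p\}$, $p\geq2$, ordered by inclusion. The usual kernels and probes are products,
\begin{equation}
\label{eq:product}
k_w(x,x')=\prod_{j\in w}k_j(x_j,x'_j),\qquad \varphi_w(x)=\prod_{j\in w}\varphi_j(x_j).
\end{equation}
For polynomial and spline kernels one can take $\varphi_j$ proportional to $x_j$, and for Gaussian kernels $\varphi_j=k_j(\cdot,0)$.

\subsection{Assumptions}

The distribution $P$, the kernels, the probes, a hull $W$ and functions $g_w$ are fixed first. The perturbation $\theta$ is drawn next, and the data last.

\begin{itemize}
\item[\textbf{(A0)}] \emph{Normalization}: $k_v(x,x)\leq1$ and $\|\varphi_v\|\leq1$ for all $v$ and $x$. In particular $|\varphi_v|\leq 1$.

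\item[\textbf{(A1)}] \emph{Perturbed sparse model}: the hull $W$ has at most $s$ vertices, all of depth at most $h$, where $1\leq h\leq s$. Given $\theta$, the observations are i.i.d., with $X\sim P$, $\mathrm{var}(Y|X)\leq1$ and
$$\E(Y|X)=f(X),\qquad f=\sum_{w\in W}f_w,\qquad f_w=g_w+\theta_w\varphi_w .$$
Here $g_w\in\F_w$, $\|g_w\|\leq1$, and the $\theta_w$ are independent $\mathcal N(0,\rho^2)$ variables, with $\rho\in(0,1]$.

\item[\textbf{(A2)}] \emph{Identifiability}: let $\Hc_w$ be the linear span of the spaces $\F_v$, $v\notin\des(w)$. For each $w\in W$, we have $\dist_P(\varphi_w,\Hc_w)^2\geq\kappa_w>0$.
\end{itemize}

Assumption \textbf{(A2)} says that a relevant probe cannot be reproduced once its vertex and the descendants of that vertex have been deleted. It allows irrelevant kernels to be collinear, and exponentially many of them to be strongly correlated with the response. It also allows a feature space to contain those of its ancestors. This is the situation of the all-subset Gaussian kernel, which the consistency theorem of \citet{bach} does not cover.

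\subsection{Identifiability for Dependent Variables}

The following criterion is a variant of arguments of \citet{stone} and \citet{km} (see proof in Appendix~\ref{app:props}).

\begin{proposition}[Sufficient condition for identifiability]
\label{prop:ident}
Consider the kernels in Eq.~\eqref{eq:product}. Assume that for each $j$ such that $\{j\}\in W$, there is a non-negative measure $\mu_j$ with
$$\P\big(X_j\in\cdot\,\big|\,(X_l)_{l\neq j}\big)\geq\mu_j\ \text{ almost surely},\qquad \inf_{t\in\rb}\int(\varphi_j-t)^2d\mu_j\geq\kappa>0 .$$
Then \emph{\textbf{(A2)}} holds with $\kappa_w=\kappa^{|w|}$.
\end{proposition}

For variables in $\{-1,1\}$ with $\varphi_j=x_j$, it suffices that each relevant variable take each value with conditional probability at least $\kappa/2$. This covers Gibbs measures with bounded local fields, at any temperature. It also covers an \emph{arbitrary} distribution after each relevant variable is flipped independently with probability $\kappa/2$. For continuous variables, a lower bound on the conditional densities plays the same role.

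\section{Kernel Search Algorithms}
\label{sec:algo}

The algorithms know $s$, $h$, $\rho$, a number $\kappa\in(0,1]$ and a confidence parameter $\delta\in(0,1)$. They first compute a list $C$ of candidates that should contain $W$, and then prune it. We set
$$\Gamma=\frac{10s}{\rho\delta}.$$
All responses are divided by $2s/\delta$ at the outset. In this section and in Appendices~\ref{app:prelim}--\ref{app:dag}, the symbols $Y$, $f$, $f_w$, $g_w$ and $\theta$ refer to the rescaled quantities. Thus $\theta_w$ has standard deviation $\rho_0=5/\Gamma$.

\subsection{Regressions on Probes}

Let $G_{vw}=\E\,\varphi_v(X)\varphi_w(X)$ and $c_v=\E[f(X)\varphi_v(X)\,|\,\theta]$. Their empirical versions on $n$ observations are $\hat G_{vw}=\frac1n\sum_l\varphi_v(x_l)\varphi_w(x_l)$ and $\hat c_v=\frac1n\sum_ly_l\varphi_v(x_l)$. These arrays are always restricted to the current list of candidates. Besides ridge regression, we use the elastic net objective \citep{zh}
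\begin{equation}
\label{eq:enet}
J_\lambda(b;G,c)=\tfrac12b^\top(G+\idm)b-c^\top b+\lambda\|b\|_1 .
\end{equation}
An \emph{$\varepsilon$-solution} is a point of the ball $\{\|b\|_1\leq1/\lambda\}$ whose value is within $\varepsilon$ of the minimum over that ball. By strong convexity, it is within distance $\sqrt{2\varepsilon}$ of the minimizer over the ball. Splitting $b$ into positive and negative parts gives a quadratic problem on a simplex, with curvature $O(\lambda^{-2})$. The deterministic conditional gradient method therefore finds an $\varepsilon$-solution in $O(\lambda^{-2}\varepsilon^{-1})$ passes over the data \citep{jaggi}.

\subsection{Doubling Search on the DAG of Subsets}
\label{sec:doubling}

Let $q=\lfloor\log_2h\rfloor$ and $\lambda=\kappa/\Gamma^2$. Define beam widths by $N_0=\lceil\lambda^{-18}\rceil$ and
\begin{equation}
\label{eq:widths}
N_i=\Big\lceil10^4\,m^3\,\kappa^{-2m}\,\Gamma^{2/m}\,N_{i-1}\log N_{i-1}\Big\rceil,\qquad m=2^i,\quad 1\leq i\leq q.
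\end{equation}
The search is given in Figure~\ref{fig:search}. Only its first step looks at all the variables. The random threshold in that step is a standard way to make an output replicable \citep{ilps}.

\begin{figure}[ht]
\hrule\medskip
\begin{enumerate}
\item Compute a $\lambda^6$-solution $\hat b$ for $J_\lambda(\cdot\,;\hat G,\hat c)$ on the $p$ singletons. Draw $\tau$ uniformly in $[\lambda,2\lambda]$. Let $C_0=L_0$ be the set of singletons $v$ with $|\hat b_v|>\tau$.
\item For $i=1,\dots,q$:
\begin{enumerate}
\item Let $C_i$ be the set of unions of two disjoint members of $L_{i-1}$.
\item On $C_i$, compute the scores $z^i=(\hat G+\idm)^{-1}\hat c+N_i^{-1/2}\xi^i$, where $\xi^i$ is a new standard Gaussian vector.
\item Let $L_i$ consist of the $N_i$ candidates with the largest $|z^i_v|$ (all of them if $|C_i|\leq N_i$).
\end{enumerate}
\item Return $C=\{\varnothing\}\cup\{u\cup v:\ u,v\in C_i,\ 0\leq i\leq q\}$.
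\end{enumerate}
\hrule
\caption{Doubling search. The members of $C_i$ and $L_i$ are sets of $2^i$ variables.}
\label{fig:search}
\end{figure}

\subsection{Recursive Search on a General DAG}
\label{sec:recursive}

In a general DAG, a vertex is not the union of two ancestors of half its depth. We halve paths instead, as in the reachability algorithm of \citet{savitch}. The benefit is statistical: a search restarted at a vertex does not depend on how that vertex was found.

Discard the vertices of depth larger than $h$, and let $d\geq1$ bound the out-degree. Set $q=\lceil\log_2h\rceil$ and
$$\Lambda=\frac{\Gamma\log(2d)}{\kappa},\qquad\sigma_{-1}=\rho_0,\qquad\lambda_i=\frac{\sigma_{i-1}}{\Lambda^2},\qquad\sigma_i=\frac{\lambda_i}{\Lambda^2}\qquad(0\leq i\leq q).$$
Draw once the noisy responses $y^i=y+\sigma_i\sqrt n\,\xi^i$, with independent standard Gaussian vectors $\xi^i\in\rb^n$. Let $\hat c^{\,i}$ be the vector $\hat c$ computed from $y^i$. Given a list of vertices, $\Select_i$ computes a $(\lambda_i^2/2)$-solution $\hat b$ for $J_{\lambda_i}(\cdot\,;\hat G,\hat c^{\,i})$ on that list, and keeps the vertices with $|\hat b_v|>\lambda_i$. Define
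\begin{align*}
\Search(u,0)&=\Select_0(\text{children of }u),\\
\Search(u,i)&=\Select_i\Big(\bigcup_{v\in\Search(u,i-1)}\Search(v,i-1)\Big).
\end{align*}
We run $\Search(\text{source},q)$. The list $C$ consists of the source and of all vertices returned by any of the calls.

\subsection{From Candidates to the Hull}
\label{sec:prune}

Let $\kappa_*$ be a known lower bound on the numbers $\kappa_w$, and let $\gamma=\delta\rho_0\kappa_*^{1/2}/s$. Take $n'=\lceil(20|C|/(\delta\gamma^2))^2\rceil$ new observations. For $A\subset C$, let
$$\hat r(A)=\min\Big\{\frac1{n'}\sum_{l=1}^{n'}\big[u(x_l)^2-2y_lu(x_l)\big]:\ u=\sum_{v\in A}u_v,\ u_v\in\F_v,\ \sum_{v\in A}\|u_v\|^2\leq1\Big\}.$$
This is a least-squares problem for the single kernel $\sum_{v\in A}k_v$. We solve it to accuracy $\gamma^2/20$ and output
$$\hat W=\big\{w\in C:\ \hat r(C\setminus\des(w))-\hat r(C)>\gamma^2/2\big\}.$$
The cost of this step is polynomial in $|C|$, $1/\gamma$ and $1/\delta$.

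\section{Theoretical Analysis}
\label{sec:theory}

All probabilities below are over the perturbation, the data and the randomness of the algorithm.

\subsection{Non-Linear Variable Selection}

A hull that contains a set of $h$ variables has at least $2^h$ elements, so we may take $h\leq\log_2s$. Our main result is the following (see proof in Appendix~\ref{app:subsets}).

\begin{theorem}[Hull recovery in polynomial time]
\label{thm:subsets}
There is a universal constant $a$ with the following property. Let $V$ be the DAG of subsets. Assume \emph{\textbf{(A0-2)}} with $h\leq\log_2 s$ and $\kappa_w=\kappa^{|w|}$, and let
$$M=\Big(\frac{10\,s}{\rho\,\delta\,\kappa^h}\Big)^{a}.$$
With at most $M\log p$ observations and $Mp\log p$ operations, the doubling search followed by pruning returns $\hat W=W$ with probability at least $1-10\delta$.
\end{theorem}

\paragraph{Dependence on the hull.}
We have $\kappa^{-h}\leq s^{\log_2(1/\kappa)}$. For fixed $\kappa$, the factor $M$ is thus polynomial in the number of relevant kernels, even when $\rho$ and $\delta$ are inverse polynomials in $s$. Screening the variables does not suffice for this: there may be of order $s$ relevant variables, and then $s^{\Theta(\log s)}$ interactions of admissible order between them.

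\paragraph{High-dimensional settings.}
For fixed $s$, $\rho$ and $\kappa$, the probability of error can be made to tend to zero whenever $\log p=o(n)$. This is the scaling sought by \citet{bach}. It now comes with a bound on the running time, and without conditions on irrepresentability, on the smoothness of the components beyond membership in their RKHS, or on the eigenvalues of covariance operators. Once $W$ is known, any estimator for the kernels in $W$ can be applied to further data, and its prediction error does not depend on $p$.

\paragraph{Functions of few variables.}
Take any function of $h=O(\log p)$ binary variables with values in $[-1,1]$, and add independent Gaussian noise of inverse polynomial variance to the entries of its table. Since the Fourier transform is a multiple of an orthogonal map, this is model \textbf{(A1)} with $s=2^h$. The relevant variables are therefore found in time polynomial in $p$, under every distribution covered by Proposition~\ref{prop:ident} with fixed $\kappa$.

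\subsection{General Directed Acyclic Graphs}

In a general DAG the depth may be of order $s$, so that a constant loss per level would already be exponential. The recursive search uses only $O(\log h)$ levels of precision (see proof in Appendix~\ref{app:dag}).

\begin{theorem}[Hull recovery at any depth]
\label{thm:dag}
Let $V$ be any graded DAG with out-degree at most $d$. Assume \emph{\textbf{(A0-2)}} with $\kappa_w=\kappa$, and assume that the law of $(X,Y-f(X))$ does not depend on $\theta$. Let $\Lambda=10s\log(2d)/(\kappa\rho\delta)$. With $\Lambda^{O(\log 2h)}$ observations and $d\,\Lambda^{O(\log^2 2h)}$ operations, the recursive search followed by pruning returns $\hat W=W$ with probability at least $1-10\delta$.
\end{theorem}

The extra assumption holds for additive Gaussian noise. No algebraic relation between the kernels is needed, and sums of kernels over all descendants of a vertex are never computed.

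\subsection{Necessity of the Assumptions}
\label{sec:necessary}

A \emph{correlational query} with tolerance $\nu$ submits a function $\psi$ with $|\psi|\leq1$, and receives any number within $\nu$ of $\E\,Y\psi(X)$. The doubling search uses the responses only through such queries, and its proof only needs $1/\nu\leq M$. The first part of the next proposition is the classical orthogonality argument for parities \citep{blum}; see Appendix~\ref{app:props}.

\begin{proposition}[Lower bounds]
\label{prop:lower}
Consider Eq.~\eqref{eq:product} with $k_j(x_j,x_j')=x_jx_j'$ and $\varphi_j=x_j$. Let $1\leq h\leq p$ and $s=2^h$.
\begin{itemize}
\item[(a)] Without perturbation, there is a family of models with independent inputs, $\kappa=3/4$ and $1/s\leq\|g_w\|\leq1$ for all $w\in W$, on which any method making $T$ correlational queries with tolerance $\nu$ has worst-case success probability at most $(1+T\nu^{-2})/\binom ph$.
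\item[(b)] Any method that recovers $W$ with probability $3/4$ under the assumptions of Theorem~\ref{thm:subsets} needs $n\geq\rho^{-2}\kappa^{-h}$ observations.
\end{itemize}
\end{proposition}

For $s\leq p$, part (a) forces $T\nu^{-2}=p^{\Omega(\log s)}$. For correlational methods, the perturbation thus cannot be replaced by a lower bound on the components. Part (b) shows that the powers of $1/\rho$ and $\kappa^{-h}$ in $M$ cannot be removed by any method.

\section{Conclusion}

For perturbed regression functions, a hierarchy of interactions between dependent variables can be selected at a cost polynomial in its size, from a sample logarithmic in the number of variables. This result concerns a new search procedure, and says nothing about the convex estimator of \citet{bach}. The exponent $a$ given by the proof is large, and we make no claim about practical performance.

Two questions remain open. We do not know whether the quasi-polynomial bound for general DAGs can be made polynomial. We also do not know whether prediction, as opposed to selection, is possible in time polynomial in $s$ and $p$ without \textbf{(A2)}.

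\appendix

\section{Preliminary Results}
\label{app:prelim}

Let $\Ec$ be the event $\sum_{w\in W}\|f_w\|\leq1$. Before rescaling this sum has expectation at most $2s$, so that $\P(\Ec)\geq1-\delta$. On $\Ec$ we have $|f|\leq1$ and $\E(Y^2|\theta)\leq2$.

\subsection{Concentration}

For $T$ functions $\psi$ bounded by one and a square-integrable variable $Z$, symmetrization and the maximal inequality for Rademacher sums \citep{massart} give
$$\E\max_\psi\Big|\frac1n\sum_{l=1}^nZ_l\psi(x_l)-\E Z\psi(X)\Big|\leq2\Big(\frac{2\,\E Z^2\log(2T)}{n}\Big)^{1/2}.$$
A DAG with out-degree at most $d$ has at most $(2d)^h$ vertices of depth at most $h$; for subsets, $d=p$. We apply the bound with $Z=1$, $Z=Y$ and $Z=Y-f(X)$, and then use Markov's inequality. For any $\nu\in(0,1)$, a sample size $n=O(h\log(2d)/(\delta\nu)^2)$ ensures that, given any $\theta$ in $\Ec$, with probability at least $1-\delta$,
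\begin{equation}
\label{eq:conc}
|\hat G_{vw}-G_{vw}|\leq\nu,\qquad|\hat c_v-c_v|\leq\nu,\qquad\Big|\frac1n\sum_l(y_l-f(x_l))\varphi_v(x_l)\Big|\leq\nu
\end{equation}
for all $v,w$ of depth at most $h$.

\subsection{Isolation for the Elastic Net}

Distinct vertices of equal depth are not descendants of each other. Hence, on any list of vertices of equal depth that contains $w\in W$, assumption \textbf{(A2)} gives
\begin{equation}
\label{eq:sep}
u^\top Gu\geq\kappa_wu_w^2\qquad\text{for all }u.
\end{equation}
The next lemma is a convex analogue of the isolation arguments of discrete optimization \citep{bv}. We write $e_w$ for a vector of the canonical basis.

\begin{lemma}
\label{lem:iso}
Let $\lambda,\kappa\in(0,1]$. Let $Q$ be positive semi-definite, with $u^\top Qu\geq\kappa u_w^2-\frac18\kappa\lambda^4\|u\|_1^2$ for all $u$. Fix a vector $c^0$, and let $b(t)$ be the unconstrained minimizer of $J_\lambda(\cdot\,;Q,c^0+tQe_w)$. If $t$ is Gaussian with standard deviation at least $\sigma$, then
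$$\P\big(\|b(t)\|_1\leq1/\lambda,\ |b_w(t)|\leq2\lambda\big)\leq\frac{6\lambda}{\kappa\sigma}.$$
\end{lemma}

\begin{proof}
Let $r(t)=c^0+tQe_w-Qb(t)$. The optimality conditions read $r_v\in b_v+\lambda\,\partial|b_v|$. Take two values $t,t'$ that satisfy both inequalities, and set $u=(t-t')e_w-b(t)+b(t')$, so that $Qu=r(t)-r(t')$.

For $v\neq w$, monotonicity of the subdifferential gives $u_v(Qu)_v\leq0$. Moreover $|(Qu)_w|\leq6\lambda$. Thus $u^\top Qu\leq6\lambda|u_w|$. Since $\|u\|_1^2\leq2u_w^2+8/\lambda^2$, the assumption on $Q$ yields
$$\tfrac34\kappa u_w^2\leq6\lambda|u_w|+\kappa\lambda^2 .$$
Hence $|u_w|\leq9\lambda/\kappa$, and $|t-t'|\leq|u_w|+4\lambda\leq13\lambda/\kappa$. The event therefore confines $t$ to an interval of that length, and $13/\sqrt{2\pi}\leq6$.
\end{proof}

\subsection{Correctness of Pruning}

\begin{lemma}
\label{lem:prune}
For the step of Section~\ref{sec:prune}, we have $\P(\Ec,\ W\subset C,\ \hat W\neq W)\leq2\delta$.
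\end{lemma}

\begin{proof}
Fix $w\in W$ and all coordinates of $\theta$ except $\theta_w$. By \textbf{(A2)} and the triangle inequality, the values of $\theta_w$ for which $\dist_P(f,\Hc_w)\leq\gamma$ lie in an interval of length $2\gamma\kappa_*^{-1/2}$. This interval has probability at most $\delta/s$. Outside an event of probability $\delta$, we thus have $\dist_P(f,\Hc_w)>\gamma$ for all $w\in W$.

Now condition on $\theta$ in $\Ec$ and on $C$. Let $\Phi$ be the concatenation of the feature maps of the kernels in $C$, so that $\|\Phi(x)\|^2\leq|C|$. The objective defining $\hat r$ has expectation $\|u-f\|_P^2-\|f\|_P^2$. On the unit ball, its deviation is at most the Hilbert--Schmidt deviation of the empirical mean of $\Phi\otimes\Phi$, plus twice the deviation of the empirical mean of $Y\Phi$. This bound has expectation at most $(|C|+2\sqrt{2|C|})/\sqrt{n'}\leq\delta\gamma^2/5$. It is therefore at most $\gamma^2/5$ with probability at least $1-\delta$.

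Assume that these events hold and that $W\subset C$. Then $f$ is feasible for $\hat r(C)$. If $w\notin W$, then $\des(w)$ does not meet the hull $W$, so $f$ is also feasible for $\hat r(C\setminus\des(w))$, and the two values differ by at most $2\gamma^2/5$. If $w\in W$, every function feasible for $\hat r(C\setminus\des(w))$ lies in $\Hc_w$, and the difference is at least $3\gamma^2/5$. The numerical errors do not affect the comparison with $\gamma^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:subsets}}
\label{app:subsets}

We first bound the cost. We then show that an ideal search, which uses population quantities, finds all of $W$. Finally we couple it with the actual search.

\subsection{Sample Size and Running Time}

Let $N=N_q$. Over $m=2,4,\dots,2^q$ we have $\sum2/m\leq2$, $\sum2m\leq4h$ and $\sum\log(2\cdot10^4m^3)=O(h)$. Taking logarithms in Eq.~\eqref{eq:widths}, and using $h\leq\log_2s$, we get
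$$\log N\leq A+q\log\log N,\qquad\text{with }A=O\big(\log\Gamma+h\log(1/\kappa)\big).$$
Since $q\log x\leq q\sqrt x\leq(q^2+x)/2$, it follows that $\log N\leq2A+q^2$. As $q^2=O(h)$, this gives $N=(\Gamma\kappa^{-h})^{O(1)}$.

We choose $n$ so that Eq.~\eqref{eq:conc} holds with $\nu=N^{-4}$, and we prune with $\kappa_*=\kappa^h$. We always have $|L_0|\leq\lambda^{-2}\leq N_0$ and $|C_i|\leq N_{i-1}^2$ for $i\geq1$. Step~1 costs $O(\lambda^{-8}np)$ operations, and all remaining steps cost $N^{O(1)}n$. This proves the bounds on the sample size and the running time.

\subsection{The Ideal Search}

Let $\theta'=\theta+N_0^{-1/2}\xi^0$, where $\xi^0$ is an independent standard Gaussian vector in $\rb^W$. Let $f'$ and $c'$ be defined as $f$ and $c$, with $\theta'$ in place of $\theta$. The ideal search differs from Figure~\ref{fig:search} in two places:
\begin{itemize}
\item Step 1 uses the exact minimizer $b^0$ of $J_\lambda(\cdot\,;G,c')$ over the ball $\{\|b\|_1\leq1/\lambda\}$.
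\item Step 2 uses the scores $z^i=b^i+N_i^{-1/2}\xi^i$, where $b^i=(G+\idm)^{-1}c$ on $C_i$.
\end{itemize}
Until Appendix~\ref{app:coupling}, $C_i$ and $L_i$ refer to the ideal search. Let $\Ec'$ be the intersection of $\Ec$ with the event $\|\theta'-\theta\|_1\leq\lambda^8$. By Markov's inequality, $\P(\Ec')\geq1-\delta-s\lambda\geq1-2\delta$.

Let $S:u\mapsto\sum_{v\in C_i}u_v\varphi_v\in L^2(P)$. Then $b^i=(S^*S+\idm)^{-1}S^*f$. The singular values of this operator are of the form $x/(1+x^2)$, so that
\begin{equation}
\label{eq:contract}
\|(S^*S+\idm)^{-1}S^*\psi\|\leq\tfrac12\|\psi\|_P\qquad\text{for all }\psi\in L^2(P).
\end{equation}
This bound does not depend on the number of candidates or on their correlations. It controls both the number of large scores and the information that the scores reveal about $\theta$.

\subsection{Anti-Concentration for Adaptively Chosen Candidates}

For $1\leq i\leq q$, let $t_i=3(\log N_{i-1})^{1/2}$.

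\begin{lemma}
\label{lem:anti}
Let $m=2^i$, and let $B$ be a fixed family of $m$ distinct members of $W$, each of cardinality $m$. Then
$$\P\big(B\subset C_i,\ \|b^i_B\|_\infty\leq3t_iN_i^{-1/2}\big)\leq4^{-m}/\Gamma .$$
\end{lemma}

\begin{proof}
We condition on the history $(\theta',\tau,z^1,\dots,z^{i-1})$ and on the coordinates of $\theta$ outside $B$. The history determines $C_i$, and we may assume that $B\subset C_i$.

\emph{Conditional law of $\theta_B$.} For $1\leq l<i$ we can write $z^l=A_l\theta_B+a_l+N_l^{-1/2}\xi^l$, where $A_l$ and $a_l$ depend only on the history before round $l$ and on the coordinates outside $B$. By Eq.~\eqref{eq:contract},
$$\|A_lu\|\leq\frac12\Big\|\sum_{w\in B}u_w\varphi_w\Big\|_P\leq\frac{\sqrt m}2\|u\| .$$
By Bayes' formula, the conditional density of $\theta_B$ is proportional to
$$\exp\Big(-\frac{\|\theta_B\|^2}{2\rho_0^2}-\frac{N_0}2\|\theta'_B-\theta_B\|^2-\sum_{1\leq l<i}\frac{N_l}2\|z^l-A_l\theta_B-a_l\|^2\Big).$$
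Given the conditioning, all $A_l$ and $a_l$ are constants. The law is therefore Gaussian. Since $\rho_0^{-2}\leq N_0$, $N_l\geq2N_{l-1}$ and $m\geq2$, its inverse covariance matrix satisfies
$$(\rho_0^{-2}+N_0)\idm+\sum_{1\leq l<i}N_lA_l^\top A_l\ \preccurlyeq\ 2mN_{i-1}\idm .$$
Its density is thus at most $(mN_{i-1}/\pi)^{m/2}$.

\emph{Dependence of $b^i_B$ on $\theta_B$.} Since $B\subset C_i$, the vector $b^i_B$ is an affine function of $\theta_B$, with matrix
$$R=[(G+\idm)^{-1}G]_{BB}=\idm-[(G+\idm)^{-1}]_{BB}.$$
Averaging Eq.~\eqref{eq:sep} over $w\in B$ gives $G\succcurlyeq\alpha\Pi_B$, where $\alpha=\kappa^m/m$ and $\Pi_B$ is the coordinate projection on $B$. Hence $(G+\idm)^{-1}\preccurlyeq(\alpha\Pi_B+\idm)^{-1}$, and $R\succcurlyeq\frac{\alpha}{1+\alpha}\idm\succcurlyeq\frac\alpha2\idm$.

The conditional density of $b^i_B$ is consequently at most $(2/\alpha)^m(mN_{i-1}/\pi)^{m/2}$. We multiply by the volume of the cube and use Eq.~\eqref{eq:widths}. The conditional probability is at most
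$$\bigg(\frac{36}{\sqrt\pi}\,\frac{m^{3/2}}{\kappa^m}\Big(\frac{N_{i-1}\log N_{i-1}}{N_i}\Big)^{1/2}\bigg)^m\leq\Big(\frac{36}{100\sqrt\pi}\Big)^m\frac1\Gamma\leq\frac{4^{-m}}{\Gamma}.$$
\end{proof}

\subsection{The Ideal Search Finds the Hull}

We work on $\Ec'$ and exclude three further events, each of probability at most $\delta$.

\paragraph{A relevant variable is lost.}
On $\Ec'$ we have $\|f'\|_P^2\leq2$. The unconstrained minimizer $b$ of $J_\lambda(\cdot\,;G,c')$ has a non-positive value, so that
$$\lambda\|b\|_1\leq c'^\top b-\tfrac12b^\top Gb\leq\tfrac12\|f'\|_P^2\leq1 .$$
It therefore equals $b^0$. If a singleton $w\in W$ is not in $L_0$, then $|b^0_w|\leq2\lambda$. We apply Lemma~\ref{lem:iso} with $Q=G$ and $t=\theta'_w$, given the other coordinates of $\theta'$. The probability that $\Ec'$ holds and some singleton of $W$ is lost is at most $6s\lambda/(\kappa\rho_0)\leq\delta$.

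\paragraph{The added noise is large.}
The probability that $\|\xi^i\|_\infty>t_i$ for some $i\geq1$ is at most $\sum_i2N_{i-1}^2N_{i-1}^{-9/2}\leq\delta$.

\paragraph{All chosen splits of a set are blocked.}
Let $m=2^i$ with $1\leq i<q$, and let $w\in W$ have cardinality $2m$. There are $\frac12\binom{2m}m\geq m$ partitions of $w$ into two halves. Fix $m$ of them in advance. Their $2m$ halves are distinct, and belong to $W$ because $W$ is a hull. Consider the $2^m$ families $B$ obtained by picking one half from each fixed partition. We exclude the event of Lemma~\ref{lem:anti} for all these $w$ and $B$. The total probability is at most $\sum_ms\,2^m4^{-m}/\Gamma\leq\delta$.

\paragraph{Induction.}
Outside these events, we claim that $C_i$ contains all members of $W$ of cardinality $2^i$, for $0\leq i\leq q$. This holds for $i\leq1$, because no singleton of $W$ is lost. Assume that it holds for some $1\leq i<q$, and let $m=2^i$.

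By Eq.~\eqref{eq:contract} we have $\|b^i\|\leq1/2$. If a candidate $v$ is discarded, then $N_i$ others are kept, and one of them, say $u$, satisfies $|b^i_u|\leq N_i^{-1/2}$. Since $|z^i_v|\leq|z^i_u|$, we get
$$|b^i_v|\leq(1+2t_i)N_i^{-1/2}\leq3t_iN_i^{-1/2}.$$
Suppose that some $w\in W$ of cardinality $2m$ is not in $C_{i+1}$. Then each of its $m$ fixed partitions has a half in $C_i\setminus L_i$. These halves form a family $B$ for which the event of Lemma~\ref{lem:anti} occurs, and this has been excluded. The claim follows.

Finally, any $w\in W$ with $2^i\leq|w|<2^{i+1}$ is the union of two of its subsets of cardinality $2^i$, possibly overlapping, and both are in $C_i$. Thus, with probability at least $1-5\delta$, the event $\Ec'$ holds and the ideal search returns a list that contains $W$.

\subsection{Coupling with the Actual Search}
\label{app:coupling}

Fix $\theta$, $\theta'$ and the sample such that $\Ec'$ and Eq.~\eqref{eq:conc} hold. The latter requirement costs a further probability $\delta$. We couple the remaining randomness of the two searches, round by round.

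\paragraph{First step.}
We use the same threshold $\tau$ in both searches. Since $\nu\leq\lambda^8$ and $\|c'-c\|_\infty\leq\lambda^8$, the two objectives differ on the ball by at most $\frac12\lambda^6+2\lambda^7\leq\lambda^6$. Hence $\hat b$ is a $3\lambda^6$-solution of the ideal problem, and $\|\hat b-b^0\|\leq\sqrt6\lambda^3$.

The two lists differ only if $\tau$ falls between $|\hat b_v|$ and $|b^0_v|$ for some $v$. There are at most $2\lambda^{-2}$ coordinates at which one of these two numbers exceeds $\lambda$. By the Cauchy--Schwarz inequality, the lists differ with probability at most
$$\lambda^{-1}\cdot\sqrt2\lambda^{-1}\cdot\sqrt6\lambda^3=\sqrt{12}\,\lambda\leq\delta .$$

\paragraph{Later rounds.}
Suppose that the two searches have the same list $C_i$. Then
$$(\hat G+\idm)^{-1}\hat c-b^i=(\hat G+\idm)^{-1}\big[(\hat c-c)-(\hat G-G)b^i\big]$$
has norm at most $2|C_i|\nu\leq2N^{-2}$. The two score vectors are Gaussian with covariance $N_i^{-1}\idm$, so their total variation distance is at most $N^{-3/2}$. They can be coupled to be equal outside an event of that probability. Over all rounds this costs at most $qN^{-3/2}\leq\delta$.

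With probability at least $1-8\delta$, the event $\Ec$ therefore holds and the actual list contains $W$. Lemma~\ref{lem:prune} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dag}}
\label{app:dag}

\paragraph{Cost.}
We choose $n$ so that Eq.~\eqref{eq:conc} holds with $\nu=\kappa\lambda_q^4/8$. Since $1/\lambda_q=\Lambda^{O(q+1)}$, we have $n=\Lambda^{O(q+1)}$. Each call to $\Select_i$ returns at most $\lambda_i^{-2}$ vertices. The number of calls is thus at most $\prod_{i\leq q}(2+\lambda_i^{-2})=\Lambda^{O((q+1)^2)}$, and each costs $d\,\Lambda^{O(q+1)}$ operations. In particular $|C|=\Lambda^{O((q+1)^2)}$.

To keep the sample size at $\Lambda^{O(q+1)}$, we make one change to the pruning step, which we run with $\kappa_*=\kappa$: the constraint $\sum_v\|u_v\|^2\leq1$ is replaced by $\sum_v\|u_v\|\leq1$. On $\Ec$ the function $f$ is still feasible whenever $W\subset A$. The problem is still convex, and conditional gradient solves it in time polynomial in $|C|$, $n'$ and $1/\gamma$. Write $\Phi_v$ for the feature map of $k_v$. The uniform deviation of the objective is now at most
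$$\max_{v,w\in C}\big\|(\hat\E-\E)\,\Phi_v\otimes\Phi_w\big\|+2\max_{v\in C}\big\|(\hat\E-\E)\,Y\Phi_v\big\|,$$
where $\hat\E$ is the empirical mean. For vectors $a_l$ in a Hilbert space and independent signs $\epsilon_l$, let $\omega^2=\sum_l\|a_l\|^2$. The norm $\|\sum_l\epsilon_la_l\|$ has mean at most $\omega$, and is sub-Gaussian around its mean with parameter $\omega$, by the bounded differences inequality \citep{massart}. By symmetrization, the displayed quantity therefore has expectation $O((\log(2|C|)/n')^{1/2})$. It follows that $n'=O(\log(2|C|)/(\delta\gamma^2)^2)=\Lambda^{O(1)}$ new observations suffice. The rest of the proof of Lemma~\ref{lem:prune} is unchanged.

\paragraph{A good event.}
Each difference $\hat c^{\,i}_v-\hat c_v$ is, given the sample, a centered Gaussian variable with variance at most $\sigma_i^2$. The probability that one of them exceeds $\lambda_i/4$ in absolute value is at most $2(q+1)(2d)^he^{-\Lambda^4/32}\leq\delta$. Let $\mathcal G$ be the event that this does not happen, and that $\Ec$ and Eq.~\eqref{eq:conc} hold. Then $\P(\mathcal G)\geq1-3\delta$.

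On $\mathcal G$, each $\hat c^{\,i}_v$ is within $\lambda_i/2$ of $\frac1n\sum_lf(x_l)\varphi_v(x_l)$. Since $|f|\leq1$, on any list we have
$$J_{\lambda_i}(b;\hat G,\hat c^{\,i})\geq-\tfrac12+\tfrac12\lambda_i\|b\|_1 .$$
The unconstrained minimizer $b$ therefore satisfies $\|b\|_1\leq1/\lambda_i$, and is within distance $\lambda_i$ of the computed solution. A vertex $w$ discarded by $\Select_i$ thus satisfies $|b_w|\leq2\lambda_i$.

\paragraph{One call.}
The set $\Search(u,i)$ is defined for every $u$, whether or not the algorithm makes that call. Fix $u,w\in W$ such that $w$ is a descendant of $u$ at distance $2^i$. Condition on the inputs, the residuals $y_l-f(x_l)$, the coordinates of $\theta$ other than $\theta_w$, the vectors $y^0,\dots,y^{i-1}$, and $\xi^i$. This fixes the list given to $\Select_i$ in $\Search(u,i)$.

The inputs and the residuals are independent of $\theta$, and $\sum_l\varphi_w(x_l)^2\leq n$. Hence $\theta_w$ is conditionally Gaussian, with inverse variance at most
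$$\rho_0^{-2}+\sum_{0\leq l<i}\sigma_l^{-2}\leq2\sigma_{i-1}^{-2}.$$
Suppose that $w$ is in the list and that the first bound of Eq.~\eqref{eq:conc} holds; both facts are determined by the conditioning. Then $\hat c^{\,i}=c^0+\theta_w\hat Ge_w$ for a fixed vector $c^0$. All vertices of the list have the same depth, so Eq.~\eqref{eq:sep} gives $x^\top\hat Gx\geq\kappa x_w^2-\nu\|x\|_1^2$ for all $x$. By Lemma~\ref{lem:iso}, the probability that $\mathcal G$ holds and that $w$ is in the list but is discarded is at most
$$\frac{9\lambda_i}{\kappa\sigma_{i-1}}=\frac9{\kappa\Lambda^2}\leq\frac{\delta}{s^2}.$$
We exclude these events for the at most $s^2$ pairs $(u,w)$.

\paragraph{Induction.}
Every path that ends in $W$ lies in $W$. By induction on $i$, using the midpoint of a path, $\Search(u,i)$ contains every descendant in $W$ of $u\in W$ at distance $2^i$.

Next, suppose that $\Search(u,i)$ is called, and that $w\in W$ is a descendant of $u$ at a distance between $1$ and $2^i$. We show by induction on $i$ that $w\in C$. If the distance is $2^i$, this has just been proved. If it is at most $2^{i-1}$, we use the call $\Search(u,i-1)$. Otherwise, that call returns the vertex $v$ at distance $2^{i-1}$ on a path from $u$ to $w$, and we use the call $\Search(v,i-1)$.

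Since $2^q\geq h$, the event $\Ec$ holds and $W\subset C$ with probability at least $1-4\delta$. Lemma~\ref{lem:prune} completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:ident} and~\ref{prop:lower}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
The lower bound $\mu_j$ remains valid when we condition on fewer variables. Applying it successively to the variables of $w$, we see that $P$ dominates the product $\mu$ of the measures $\mu_j$, $j\in w$, and of the law of the remaining variables.

Let $E_j$ denote averaging over $x_j$ with respect to the normalized measure $\mu_j$. The operator $\prod_{j\in w}(\idm-E_j)$ is an orthogonal projection in $L^2(\mu)$. It annihilates $\F_v$ whenever $v\not\supset w$, because such functions do not depend on some variable of $w$. It maps $\varphi_w$ to $\prod_{j\in w}(\varphi_j-E_j\varphi_j)$. For all $u\in\Hc_w$, we thus have
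$$\|\varphi_w-u\|_P^2\geq\|\varphi_w-u\|_{L^2(\mu)}^2\geq\prod_{j\in w}\int(\varphi_j-E_j\varphi_j)^2d\mu_j\geq\kappa^{|w|}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Let the $X_j$ be independent signs with mean $1/2$, and hence variance $3/4$. For $|w|=h$, consider the regression function $F_w=\prod_{j\in w}(x_j-1/2)$. Its hull consists of all subsets of $w$, and its coefficients have magnitudes in $[2^{-h},1]$.

The functions $F_w$ are orthogonal and have norm at most one. By Bessel's inequality, zero is a valid answer to a given query for all but at most $\nu^{-2}$ sets $w$. Let the oracle answer zero whenever it can, and fix the randomness of the method. Its output is then the same for all but $T\nu^{-2}$ sets $w$. Averaging over $w$ and over this randomness gives the bound.

(b) Let the $X_j$ be independent and uniform on $\{-\sqrt\kappa,\sqrt\kappa\}$, let all $g_w$ be zero, and let the noise be standard Gaussian. Compare the hull of all subsets of $\{1,\dots,h\}$ with the same hull deprived of its largest element. By convexity, the Kullback--Leibler divergence between the two laws of the sample is at most $n\rho^2\kappa^h/2$. Success with probability $3/4$ in both cases requires a total variation distance of at least $1/2$. Pinsker's inequality then gives $n\rho^2\kappa^h\geq1$.
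\end{proof}

\end{document}
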